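\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{A short convergence proof for Inverse Imaging\\ with Untrained Network Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrained decoder network can serve as a prior for recovering images from few measurements. The main guarantee of Jagatap and Hegde concerns a two-layer decoder with channel widths $k_1,k_2$. It states that projected gradient descent, started near a $d$-pixel image in the range of the decoder, converges to it linearly from $O(k_1k_2\log d)$ magnitude-only Gaussian measurements. Existing proofs of such statements control the error caused by wrongly estimated signs, a discontinuous function of the iterate. We give a proof that never forms this error term. Convergence follows in a few lines from a lower bound on the \emph{value} of the loss near the true image. That bound follows from the usual net proof of the restricted isometry property, applied to line segments in place of points. We obtain the sample complexity, initialization radius and rate of the original paper, together with its guarantee for linear measurements.
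\end{abstract}

\section{Introduction}

\subsection{Motivation}

Networks such as the deep image prior \cite{DIP} and the deep decoder \cite{DD} regularize inverse problems through their architecture alone: the weights are fitted to the measurements of a single image. Jagatap and Hegde \cite{JH} analyzed a projected gradient method, Net-PGD, for such priors. Their Theorem~1 treats linear measurements $y=Ax^*$. Their Theorem~2, the harder result and our main subject, treats magnitude-only measurements $y=|Ax^*|$.

In the second setting the algorithm guesses the missing signs from the current iterate $x$. The customary analysis writes the update as a least-squares step plus a phase error involving $\mathrm{sign}(Ax)-\mathrm{sign}(Ax^*)$. This error has to be bounded by a small multiple of $\|x-x^*\|$ for all nearby $x$ at once, and two things make that difficult. The error is discontinuous in $x$, so a bound on a net does not extend to the points in between. Also, the bound is needed at arbitrarily small distances from $x^*$. We show that both difficulties can be avoided.

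\subsection{Our contributions}

We prove both theorems of \cite{JH} and the restricted eigenvalue lemma on which they rest. The phase retrieval proof consists of two observations about the loss $\||Ax|-y\|^2$.

\begin{itemize}
\item \emph{Values of the loss suffice.} The inner product of the gradient with any direction can be written using three squared norms. These are controlled by an upper bound on $A$ and a lower bound on the loss, whatever signs were guessed. No concentration result for the gradient is needed.

\item \emph{One event controls a whole segment.} If a measurement has the same sign at both ends of a segment leaving $x^*$, its magnitude is affine along the segment. So a single sum of independent variables bounds the loss from below at all distances in that direction. Nearby directions follow because the absolute value is $1$-Lipschitz.
\end{itemize}

The only outside facts we use are the scalar Bernstein inequality and the size of a net of a sphere. There is no smoothing of indicator functions, no uniform count of sign changes and no empirical process theory. We recover the constants in the proof of \cite[Theorem~2]{JH}: step size $1$, relative initialization error $0.1$ and rate $0.92$. Appendix~\ref{app:proofs} contains the complete argument.

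\subsection{Prior work}

For linear measurements, convergence of projected gradient descent under a bi-Lipschitz condition is due to Garg and Khandekar \cite{GK} for sparse vectors and to Blumensath \cite{Blu} for unions of subspaces. Shah and Hegde \cite{SH} applied it to generative priors. Our proof of Theorem~\ref{thm:cs} is this known argument in condensed form. Covering the range of a ReLU network by subspaces follows \cite{Bora,JH}, the count of activation patterns uses the classical recursion in \cite{Cover}, and the net argument for linear maps is that of \cite{BDDW}.

For magnitude-only measurements, Zhang et al.\ \cite{RWF} bound the phase error by replacing an indicator with a Lipschitz cutoff, estimating Gaussian integrals and passing to a net. The phase error lemma of \cite{JH} is adapted from this argument, and Hyder et al.\ \cite{Hyder} state an analogue for trained generators. The proof in \cite{JH} also requires $\|(I-A^\top A)h\|$ to be small relative to $\|h\|$. That step needs repair when $n<d$, since the mean square of this quantity is $(d+1)\|h\|^2/n$.

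The closest earlier theorem is that of Soltanolkotabi \cite[Theorem~5.3]{Sol}, which gives radius $1/15$ and rate $2/3$ for the same iteration under any constraint of small Gaussian width. It covers more priors than we do. Its proof separates the phase error and bounds it uniformly over a cone, using concentration inequalities developed for the purpose. For the unconstrained problem, Hand, Leong and Voroninski \cite{HLV} give a simplified analysis with radius $10^{-3}$. It rests on uniform concentration of a discontinuous matrix-valued function, proved with continuous relaxations and a concentration theorem for pseudo-Lipschitz functions. The two observations above replace these uniform estimates.

Some of our ingredients are familiar from other uses. That fixing the signs can only increase the loss is the basis of the error-reduction method \cite{Fienup}. Bounding $\||Ax|-|Ax^*|\|$ from below by keeping only rows with a common sign relation is standard in stability theory \cite{VX}. Globally, the condition number of $x\mapsto|Ax|$ is bounded away from $1$ \cite{XXX}; we need it close to $1$, but only around $x^*$. What we contribute is the reduction of convergence to this local bound, and its proof by segments.

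\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. The maps $|\cdot|$, $\mathrm{sign}(\cdot)$ and $\sigma(\cdot)=\max\{\cdot,0\}$ act entrywise. Signs take values in $\{-1,1\}$, with either choice at $0$. For a set $\cS$, we write $\cS-\cS$ for its set of differences and $\cS_3$ for the set of all linear combinations of three of its elements. The letters $c,c_0,C$ denote positive absolute constants.

\section{Problem setup}

\subsection{Deep neural network priors}

Fix a latent code $Z\in\R^{d_1\times k_1}$ and an upsampling matrix $U\in\R^{d\times d_1}$, where $d_1<d$. Both may be arbitrary.

\begin{definition}
The two-layer decoder with weights $\w=(W_1,W_2)\in\R^{k_1\times k_2}\times\R^{k_2}$ is
\[
G(\w)=U\sigma(ZW_1)W_2 .
\]
The untrained network prior is its range $\cS\subseteq\R^d$.
\end{definition}

The unknown image $x^*$ lies in $\cS$. As in \cite{JH}, the algorithms may project onto $\cS$; see Appendix~\ref{app:proj}.

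\subsection{Observation models and assumptions}

The matrix $A\in\R^{n\times d}$ has independent $N(0,1/n)$ entries, and we observe $y=Ax^*$ or $y=|Ax^*|$.

\begin{definition}
For $\mathcal{T}\subseteq\R^d$ and $0<\gamma\le\beta$, the matrix $A$ satisfies the restricted eigenvalue condition $(\mathcal{T},\gamma,\beta)$-REC if $\gamma\|h\|^2\le\|Ah\|^2\le\beta\|h\|^2$ for every $h\in\mathcal{T}$.
\end{definition}

Randomness enters the two theorems only through the next lemma.

\begin{lemma}\label{lem:rec}
Fix $x^*\neq0$, $0<\alpha<1$ and $0<r\le1/2$. If
\begin{equation}\label{eq:n}
n\ge C\alpha^{-2}k_1k_2\log(d/\alpha),
\end{equation}
then with probability at least $1-e^{-c\alpha^2n}$ both of the following hold.
\begin{enumerate}
\item[(a)] $A$ satisfies the $(\cS_3,1-\alpha,1+\alpha)$-REC.
\item[(b)] $\big\||A(x^*+h)|-|Ax^*|\big\|^2\ge(1-r-\alpha)\|h\|^2$ for all $h\in\cS_3$ with $\|h\|\le r\|x^*\|$.
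\end{enumerate}
\end{lemma}

Part (a) contains Lemma~1 of \cite{JH}; Appendix~\ref{app:disc} compares the sample sizes.

\medskip\noindent\textbf{\textit{Proof sketch:}}
The set $\cS_3$ lies in $d^{3k_1k_2}$ subspaces of dimension at most $3k_1k_2$. For each direction $u$ in a net of their unit spheres, discard the rows of $A$ whose sign changes between $x^*$ and $x^*+r\|x^*\|u$. On average this removes at most $r$ from $\|Au\|^2$. The remaining rows act linearly on the whole segment, so the net argument that proves (a) also proves (b). The details are in Appendix~\ref{app:proofs}.

\section{Linear compressive sensing with a decoder prior}

Algorithm~\ref{alg} combines Algorithms~1 and~2 of \cite{JH}, which differ only in the residual.

\begin{algorithm}[h]
\caption{Net-PGD \cite{JH}.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y$, $A$, $\eta$, $T$ and $x^0=G(\w^0)$.
\FOR{$t=0,\dots,T-1$}
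\STATE $e^t\leftarrow Ax^t-y$ (linear case), \ or \ $e^t\leftarrow Ax^t-y\circ\mathrm{sign}(Ax^t)$ (magnitude-only case)
\STATE $v^t\leftarrow x^t-\eta A^\top e^t$
\STATE $x^{t+1}\leftarrow$ a point of $\cS$ nearest to $v^t$
\ENDFOR
\STATE \textbf{Output:} $\hat x=x^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cs}
Let $A$ satisfy the $(\cS-\cS,\gamma,\beta)$-REC, let $\frac1{2\gamma}<\eta\le\frac1\beta$, and put $\nu=\frac1{\eta\gamma}-1<1$. For all $x^*,x^0\in\cS$, Net-PGD with $y=Ax^*$ satisfies
\[
\|x^t-x^*\|^2\le(\beta/\gamma)\,\nu^t\,\|x^0-x^*\|^2 .
\]
\end{theorem}

Thus $O(\log(1/\epsilon))$ iterations give error $\epsilon$. By Lemma~\ref{lem:rec}(a), the theorem applies with $\gamma=1-\alpha$ and $\beta=1+\alpha$ for any $\alpha<1/3$. The proof in \cite{JH} likewise uses the REC on differences and needs a lower bound on $\eta$, which cannot be dropped (Appendix~\ref{app:disc}).

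\medskip\noindent\textbf{\textit{Proof sketch:}}
The point $x^{t+1}$ is at least as close to $v^t$ as $x^*$ is. Polarizing this inequality shows that the loss shrinks by the factor $\nu$. The argument, given in Appendix~\ref{app:proofs}, uses no structure of $\cS$, so it holds for decoders of any depth.

\section{Compressive phase retrieval with a decoder prior}

We now state the main theorem.

\begin{theorem}\label{thm:pr}
Let $\delta,\alpha>0$ and $0<\eta\le1$ satisfy
\[
\rho:=2(1-\eta)+\eta(8\delta+6\alpha)<1 .
\]
Let $x^*\in\cS$ and $y=|Ax^*|$, and assume \eqref{eq:n}. With probability at least $1-e^{-c\alpha^2n}$, for every $x^0\in\cS$ with $\|x^0-x^*\|\le\delta\|x^*\|$, Net-PGD satisfies
\[
\|x^{t+1}-x^*\|\le\rho\,\|x^t-x^*\|\qquad\text{for all }t\ge0 .
\]
In particular, $\eta=1$, $\delta=0.1$ and $\alpha=0.02$ give $\rho=0.92$. Then $n=O(k_1k_2\log d)$ measurements and $T=O(\log(\|x^*\|/\epsilon))$ iterations suffice for $\|\hat x-x^*\|\le\epsilon$.
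\end{theorem}

The starting point may depend on $A$ and $y$. Taking $\delta=1/15$ instead gives $\rho<2/3$, which matches the constants of \cite{Sol}.

\medskip\noindent\textbf{\textit{Proof sketch:}}
Let $h=x^t-x^*$, and let $g$ be the next error rescaled to length $\|h\|$. The projection step reduces the claim to an upper bound on $\ip{g}{h}-\eta\ip{Ag}{e^t}$. We polarize both inner products. The only norm that needs a lower bound is $\|e^t+Ag\|$. This is the residual at $x^t+g$ computed with the signs of $x^t$, so its square is at least the loss at $x^t+g$, and Lemma~\ref{lem:rec}(b) applies. Appendix~\ref{app:proofs} gives the computation.

\appendix

\section{Projection to the decoder prior}\label{app:proj}

Nearest points in $\cS$ exist. By homogeneity of $\sigma$ we may take the entries of $W_2$ to be $\pm1$. For each such $W_2$, the map $W_1\mapsto G(\w)$ is linear on each of finitely many closed polyhedral cones that cover its domain. Hence $\cS$ is a finite union of polyhedral cones, and is closed.

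Like \cite{JH}, we make no claim about the cost of projecting. Our proofs use only that $x^{t+1}\in\cS$ and $\|x^{t+1}-v^t\|\le\|x^*-v^t\|$.

\section{Discussion on sample complexity and step size}\label{app:disc}

For fixed $\alpha$, condition \eqref{eq:n} asks for $O(k_1k_2\log d)$ measurements. It also matches the dependence on $\alpha$ in \cite[Lemma~1]{JH}, where $n<d$ is a standing assumption. Indeed, we may take $C\ge1$, and then $2C\alpha^{-2}k_1k_2\log d\le n<d$ forces $1/\alpha\le d$, which gives \eqref{eq:n}.

The theorems of \cite{JH} ask for $\eta$ to be ``small enough'', while their proofs use a step size close to $1$. We follow the proofs, because arbitrarily small steps can fail even for linear measurements. Let $k_1=k_2=1$, let $Z$ have entries of both signs, and let $U$ be injective. Then $\cS$ consists of two distinct lines, spanned by unit vectors $x^*$ and $\xi$. Start at $x^0=\lambda\xi$, where $\lambda=\ip{A\xi}{Ax^*}/\|A\xi\|^2$ is almost surely nonzero. We have $\ip{v^0}{\xi}=\lambda$ for every $\eta$, whereas $|\ip{v^0}{x^*}|\to|\lambda\ip{\xi}{x^*}|<|\lambda|$ as $\eta\to0$. So $x^0\ne x^*$ is a fixed point for all small $\eta$.

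\section{Proofs and supporting lemmas}\label{app:proofs}

We use two textbook facts \cite[Corollaries~2.8.3 and~4.2.13]{Ver}, valid for $0<\tau\le1$.
\begin{itemize}
\item \emph{Bernstein's inequality.} Let $X_1,\dots,X_n$ be i.i.d.\ with $0\le X_i\le\zeta_i^2$, where each $\zeta_i$ is standard normal. Their average is within $\tau$ of $\E X_1$ with probability at least $1-2e^{-c_0\tau^2n}$.
\item \emph{Nets.} The unit sphere of a $k$-dimensional Euclidean space contains a $\tau$-net with at most $(3/\tau)^k$ points.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
By scaling, assume $\|x^*\|=1$. Put $K=k_1k_2$ and $D(h)=\||A(x^*+h)|-|Ax^*|\|$. Write the rows of $A$ as $a_i^\top/\sqrt n$, so that $a_i\sim N(0,I_d)$.

\medskip\noindent\emph{Step 1: subspaces.}
Let $N(m,k)$ be the largest number of patterns $(\mathbf 1\{\ell_i(w)>0\})_{i\le m}$ that $m$ linear functionals can produce on a $k$-dimensional space. If a pattern of the first $m-1$ functionals extends in both ways, then by convexity it occurs on the hyperplane $\ell_m=0$. So $N(m,k)\le N(m-1,k)+N(m-1,k-1)$. As $N(0,k)=N(m,0)=1$, induction gives $N(m,k)\le(m+1)^k$.

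For each column $w$ of $W_1$ we therefore have $\sigma(Zw)=PZw$, where $P$ is one of at most $(d_1+1)^{k_1}\le d^{k_1}$ diagonal $0$--$1$ matrices. Thus $G(\w)$ lies in the column space of one of at most $d^K$ matrices $[UP_1Z\ \cdots\ UP_{k_2}Z]$, each with $K$ columns. Taking sums of three such spaces, we see that $\cS_3$ lies in a union $\cV$ of at most $d^{3K}$ subspaces of dimension at most $3K$.

\medskip\noindent\emph{Step 2: one segment.}
For a unit vector $u$, call row $i$ \emph{good} if $\ip{a_i}{x^*}\ip{a_i}{x^*+ru}\ge0$, and let
\[
X(u)=\frac1n\sum_{i=1}^n\ip{a_i}{u}^2\,\mathbf 1\{i\text{ is good}\}.
\]
For a good row, $\ip{a_i}{x^*+su}$ does not change sign on $0\le s\le r$. Its absolute value therefore differs from $|\ip{a_i}{x^*}|$ by exactly $s|\ip{a_i}{u}|$. Dropping the other rows gives
\begin{equation}\label{eq:segment}
D(su)\ge s\sqrt{X(u)}\qquad\text{for all }0\le s\le r .
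\end{equation}

The angle $\theta$ between $x^*$ and $x^*+ru$ is at most $\arcsin r\le\pi r/2$. Project $a_i$ onto a plane containing $x^*$ and $u$. The projection has a uniform direction and an independent length $R$ with $\E R^2=2$. Failing to be good depends only on the direction and has probability $\theta/\pi$. Since $\ip{a_i}{u}^2\le R^2$,
\begin{equation}\label{eq:mean}
\E X(u)\ge1-2\theta/\pi\ge1-r .
\end{equation}

\medskip\noindent\emph{Step 3: all segments.}
Let $\tau=\alpha/5$. Choose a $\tau$-net of the unit sphere of each subspace in $\cV$, and let $\cN$ be their union, so that $|\cN|\le(3d/\tau)^{3K}$. By Bernstein's inequality,
\[
\big|\|Au_0\|^2-1\big|\le\tau\quad\text{and}\quad X(u_0)\ge1-r-\tau\qquad\text{for all }u_0\in\cN,
\]
except with probability $4|\cN|e^{-c_0\tau^2n}$. By \eqref{eq:n}, this is at most $e^{-c\alpha^2n}$.

Let $M$ be the maximum of $\|Au\|$ over unit vectors $u\in\cV$. Each such $u$ is within $\tau$ of some $u_0\in\cN$ in the same subspace, so $\|A(u-u_0)\|\le\tau M$. It follows that $M\le1+\tau/2+\tau M$. As $\tau<1/5$, we get $M\le1+2\tau\le3/2$ and $M^2\le1+\alpha$. The absolute value is $1$-Lipschitz, so \eqref{eq:segment} now gives, for $0<s\le r$,
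\[
\frac{D(su)}{s}\ \ge\ \frac{D(su_0)}{s}-\|A(u-u_0)\|\ \ge\ \sqrt{1-r-\tau}-\tfrac32\tau\ \ge\ \sqrt{1-r-4\tau}\,,
\]
provided $1-r-4\tau\ge0$; otherwise (b) is trivial. For the last step, note that $\sqrt{1-r-\tau}-\frac32\tau>0$ and square. This proves (b). In the same way $\|Au\|\ge\sqrt{1-\tau}-\frac32\tau\ge\sqrt{1-4\tau}$, which completes (a).
\end{proof}

For both theorems, write $h=x^t-x^*$, $h^+=x^{t+1}-x^*$ and $e=e^t$. Squaring $\|x^{t+1}-v^t\|\le\|x^*-v^t\|$ and using $v^t-x^*=h-\eta A^\top e$ gives
\begin{equation}\label{eq:proj}
\|h^+\|^2\le2\ip{h^+}{h}-2\eta\ip{Ah^+}{e}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Here $e=Ah$. The quadratic form $Q(u)=\|u\|^2-\eta\|Au\|^2$ is nonnegative on $\cS-\cS$, which contains $h-h^+$. So \eqref{eq:proj} yields
\[
\|h^+\|^2\le Q(h)+Q(h^+)-Q(h-h^+)\le Q(h)+Q(h^+).
\]
Hence $\eta\|Ah^+\|^2\le Q(h)\le(1/\gamma-\eta)\|Ah\|^2$, that is, $\|Ah^+\|^2\le\nu\|Ah\|^2$. Iterate, and apply the REC to the first and last errors.
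\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
If $x^*=0$, all iterates are $0$. Otherwise, work on the event of Lemma~\ref{lem:rec} with $r=2\delta$, which is below $1/4$ because $\rho<1$. Put $\gamma=1-2\delta-\alpha$ and $\beta=1+\alpha$.

By induction we may assume $\|h\|\le\delta\|x^*\|$. If $h=0$, then $e=0$ and $h^+=0$. So suppose that $h$ and $h^+$ are nonzero, and let $g=\|h\|\,h^+/\|h^+\|$. The vectors $h$, $g$ and $h+g$ are linear combinations of $x^*,x^t,x^{t+1}$, so they lie in $\cS_3$. Moreover $\|h+g\|\le2\|h\|\le r\|x^*\|$. With $p=\mathrm{sign}(Ax^t)$, the inequality $||a|-|b||\le|a-b|$ and Lemma~\ref{lem:rec} give
\begin{align*}
\|e\|^2&=\big\||Ax^t|-|Ax^*|\big\|^2\le\|Ah\|^2\le\beta\|h\|^2,\\
\|e+Ag\|^2&=\|A(x^t+g)-y\circ p\|^2\ge\big\||A(x^*+h+g)|-|Ax^*|\big\|^2\ge\gamma\|h+g\|^2 .
\end{align*}
Multiply \eqref{eq:proj} by $\|h\|/\|h^+\|$ and polarize:
\begin{align}
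\|h^+\|\,\|g\|&\le2\ip{g}{h}-2\eta\ip{Ag}{e}\nonumber\\
&=\|h+g\|^2-\|h\|^2-\|g\|^2+\eta\big(\|e\|^2+\|Ag\|^2-\|e+Ag\|^2\big)\nonumber\\
&\le(1-\eta\gamma)\|h+g\|^2+(\eta\beta-1)\big(\|h\|^2+\|g\|^2\big).\label{eq:key}
\end{align}
Since $\eta\gamma\le1$, $\|g\|=\|h\|$ and $\|h+g\|\le2\|h\|$, we conclude that
\[
\|h^+\|\le\big(4(1-\eta\gamma)+2(\eta\beta-1)\big)\|h\|=\rho\|h\|.\qedhere
\]
\end{proof}

This completes the proofs of the results of \cite{JH}. As in that paper, the image in Theorem~\ref{thm:pr} is fixed before $A$ is drawn. The following supplement, which is not used above, removes this restriction.

\begin{proposition}
For $\eta=1$, $\delta=0.1$ and $n\ge Ck_1k_2\log d$, with probability at least $1-e^{-cn}$ the conclusion of Theorem~\ref{thm:pr} holds with $\rho=0.92$ for all $x^*\in\cS$ simultaneously.
\end{proposition}

\begin{proof}
Keep the notation and the event from the proof of Lemma~\ref{lem:rec}, with $r=0.15$, $\tau=10^{-4}$ and $\alpha=5\tau$. Define
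\[
\phi(b,q)=\max\big\{0,\ \min\{|q|,\ 2|b|/r-|q|\}\big\}.
\]
For $0\le s\le r$, the number $\big||b+sq|-|b|\big|$ equals $s|q|$ or $\big|2|b|-s|q|\big|$, so it is at least $s\,\phi(b,q)$. Hence $D(su)\ge s\|\phi(Ax^*,Au)\|$ for every $x^*$, with $\phi$ applied entrywise.

For $b\ne0$ we have $\phi(b,q)=|q|$ unless $b+rq$ or $b-rq$ has sign strictly opposite to $b$. For unit vectors $x_0,u_0$, the argument for \eqref{eq:mean}, applied to both $u_0$ and $-u_0$, therefore gives
\[
\E\|\phi(Ax_0,Au_0)\|^2\ge1-\tfrac4\pi\arcsin r\ge0.808 .
\]
By Bernstein's inequality, $\|\phi(Ax_0,Au_0)\|^2\ge0.807$ for all $x_0,u_0\in\cN$, except with probability $2|\cN|^2e^{-c_0\tau^2n}$. The function $\phi$ is $(2/r)$-Lipschitz in $b$ and $1$-Lipschitz in $q$. So for all unit vectors $x^*,u\in\cV$ and all $0<s\le r$,
\[
D(su)/s\ge\sqrt{0.807}-\tfrac32\tau(1+2/r)\ge\sqrt{0.8}.
\]
Now repeat the proof of Theorem~\ref{thm:pr} with $\gamma=0.8$ and with $g$ rescaled to length $\|h\|/2$, so that $\|h+g\|\le r\|x^*\|$. Inequality \eqref{eq:key} gives $\|h^+\|\le(0.9+2.5\alpha)\|h\|\le0.92\|h\|$.
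\end{proof}

\end{document}
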